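# How Large Can $m$ Be in the Private $m$ out of $n$ Bootstrap?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private bootstrap methods are commonly designed for estimators with sensitivity of order $1/n$. Their statistical guarantees rest on a second assumption, namely that the bootstrap would be consistent without privacy. We determine exactly when this assumption can be dropped for the Gaussian differentially private $m$ out of $n$ bootstrap of Dette and Graw.

First, with $B$ replications the method is consistent for all such estimators having a continuous limit law if and only if $mB=o(n^2)$ and $m^{3/2}r_m=o(n)$. Here $r_m$ is the expected total variation distance between the population and the empirical distribution of $m$ observations. For continuous data the second condition reads $m=o(n^{2/3})$. Second, the $n$ out of $n$ bootstrap is consistent for all asymptotically linear estimators of this type if and only if the population is discrete and the square roots of its probabilities are summable. Third, for $\beta$-Hölder densities in dimension $d$, the largest exponent of $m$ attainable by resampling independently from any estimated distribution is $\max\{2/3,\,4\beta/(4\beta+d)\}$. The first two results rest on matching bounds for the transport distance between a bootstrap sample and a fresh sample.

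## 1 Introduction

Differential Privacy (Dwork et al., 2006) limits what a published analysis can reveal about one individual. A basic way to achieve it is to use an estimator of small sensitivity and add noise. A private point estimate should come with a statement about its uncertainty, and several authors have adapted resampling methods for this purpose (see Brawner and Honaker, 2018; Wang et al., 2022; Chadha et al., 2024; Shoham et al., 2025).

Dette and Graw (2025) privatize $B$ estimates, each computed from $m$ observations drawn with replacement. Their consistency result (Theorem 3.2 there) assumes a sensitivity of order $1/n$, a continuous limit law, and the consistency of the non-private $m$ out of $n$ bootstrap. Pandey et al. (2026) privatize only the final quantile. They also assume that the non-private procedure is valid, and suggest $m$ between $n^{0.7}$ and $n^{0.8}$ as a starting point. Since a sensitivity bound is needed for privacy in any case, we ask how much of the validity assumption it already implies.

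For arbitrary statistics with a limit law, sampling without replacement is consistent whenever $m\to\infty$ and $m=o(n)$ (Politis and Romano, 1994). With replacement, the general guarantee requires $m=o(\sqrt n)$, so that the resample has no ties (Politis et al., 1999, Section 2.3). On a fixed finite sample space it extends to $m=o(n)$ by the bounds of Diaconis and Freedman (1980). Bickel et al. (1997) treat larger $m$ under a condition on how the statistic reacts to ties. Austern and Syrgkanis (2020) use stability conditions on higher derivatives. Ties are also known to break the $n$ out of $n$ bootstrap for particular statistics (Abadie and Imbens, 2008; Lin and Han, 2024). We are not aware of a necessary and sufficient condition for the class of estimators with sensitivity $O(1/n)$.

**Our contribution:** We give such a condition for every population. Counting ties, in the spirit of the work above, shows that $m=o(n^{2/3})$ is sufficient. We go beyond this observation in three directions.

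First, we determine the worst-case effect of a tie up to absolute constants. This yields the exact range of $m$, which varies with the population between $o(n^{2/3})$ and $o(n)$.

Second, we identify the populations for which asymptotic linearity rescues the bootstrap. For all others we construct an estimator that is asymptotically equivalent to a sample proportion and whose confidence interval has coverage tending to zero when $m$ is of larger order than the threshold.

Third, we prove a lower bound for all methods that resample independently from an estimated distribution, including smoothed bootstraps and private generative models. The exponent $2/3$ can be improved exactly when the smoothness of the density exceeds half the dimension. In that case a private method attains the optimal exponent.

**Structure of the paper:** Section 2 recalls the private bootstrap. Section 3 states the results and their consequences for the choice of $m$ and $B$. Section 4 gives two explicit examples. All proofs are in the appendix.

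## 2 Background

### 2.1 Gaussian Differential Privacy

Let $\mathcal X$ be a standard Borel space. The *sensitivity* $\Delta(h)$ of a measurable function $h:\mathcal X^k\to\mathbb R$ is the supremum of $|h(z)-h(z')|$ over all $z,z'$ that differ in one entry.

A mechanism is *$\mu$-Gaussian differentially private* ($\mu$-GDP) if testing between its outputs on two such inputs is at least as hard as testing $N(0,1)$ against $N(\mu,1)$. We use three facts from Dong et al. (2022):

- Adding isotropic Gaussian noise of standard deviation $\Delta/\mu$ to a statistic of Euclidean sensitivity $\Delta$ is $\mu$-GDP.
- Post-processing preserves $\mu$-GDP.
- Two $\mu$-GDP releases are jointly $\sqrt2\mu$-GDP.

### 2.2 GDP $m$ out of $n$ Bootstrap

Let $X_1,X_2,\dots$ be independent with distribution $G$, which is not a point mass. Write $p_x=G(\{x\})$, and let $G_k$ be the empirical distribution of $X_1,\dots,X_k$.

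**Definition 2.1.** The class $\mathcal S(G)$ consists of all sequences of statistics $\theta_k:\mathcal X^k\to\mathbb R$ with the following properties.

1. There is a constant $l>0$ with $\Delta(\theta_k)\le l/k$ for all $k$.
2. Put $\hat\theta_n=\theta_n(X_1,\dots,X_n)$. For some $\theta\in\mathbb R$, the root $T_n=\sqrt n(\hat\theta_n-\theta)$ converges weakly to a continuous distribution function $J$.

An estimator in $\mathcal S(G)$ is *asymptotically linear* if $T_n=n^{-1/2}\sum_{i\le n}\xi(X_i)+o_P(1)$ for a bounded function $\xi$ with mean zero.

In all asymptotic statements $\mu>0$ is fixed, $2\le m\le n$, and both $m$ and $B$ tend to infinity with $n$.

Given the data, a bootstrap sample $X^\star=(X_1^\star,\dots,X_m^\star)$ consists of independent draws from $G_n$. Its empirical distribution is $G_m^\star$, and its root is $T^\star=\sqrt m(\theta_m(X^\star)-\hat\theta_n)$. The *non-private bootstrap is consistent* if
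$$
\sup_x\big|P(T^\star\le x\mid X_1,\dots,X_n)-P(T_n\le x)\big|\overset P\to0. \tag{1}
$$

Algorithm 2 of Dette and Graw (2025) draws $B$ bootstrap samples $X^{\star1},\dots,X^{\star B}$ and releases
$$
\bar\theta_n=\hat\theta_n+Z,\qquad \bar T_b^\star=\sqrt m\big(\theta_m(X^{\star b})+Y_b-\bar\theta_n\big),\quad b=1,\dots,B.
$$
The noise variables $Z\sim N(0,l^2/(n\mu)^2)$ and $Y_b\sim N(0,l^2/(m\mu_B^\star)^2)$ are independent, and
$$
\mu_B^\star=\mu\Big[B\Big(1-\big(1-\tfrac1n\big)^m\Big)\frac{n+m-1}{n}\,\frac mn\Big]^{-1/2}.
$$
Consequently
$$
\mu_B^\star\asymp\frac{n}{m\sqrt B},\qquad \operatorname{Var}(\sqrt m\,Y_b)\asymp\frac{mB}{n^2}. \tag{2}
$$
The *private bootstrap is consistent* if
$$
\sup_x\Big|\frac1B\sum_{b=1}^B\mathbb I\{\bar T^\star_b\le x\}-P\big(\sqrt n(\bar\theta_n-\theta)\le x\big)\Big|\overset P\to0. \tag{3}
$$
With the empirical quantiles $q^\star_\alpha$ of the $\bar T_b^\star$, the confidence interval of nominal level $1-2\alpha$ is
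$$
C_{m,n}(\alpha)=\big[\bar\theta_n-q^\star_{1-\alpha}/\sqrt n,\ \bar\theta_n-q^\star_\alpha/\sqrt n\big].
$$

## 3 Limits of the $m$ out of $n$ Bootstrap

We first ask how well a function of small sensitivity can tell a bootstrap sample from a fresh one. Define
$$
D_{m,n}=\sup_{\Delta(h)\le1}\big|\mathbb Eh(X^\star)-\mathbb Eh(X_1,\dots,X_m)\big|,\qquad r_m=\mathbb E\,d_{TV}(G_m,G),
$$
where the expectations include the randomness of the data. By Kantorovich duality, $D_{m,n}$ is the transport distance between the two laws when the cost is the number of differing entries.

**Theorem 3.1.** *For every $G$ and all $2\le m\le n$,*
$$
\frac1{1440}\,\frac{m^2}{n}\,r_m\;\le\;D_{m,n}\;\le\;35\,\frac{m^2}{n}\,r_m .
$$

A bootstrap sample contains about $m^2/(2n)$ tied pairs, so each costs an amount of order $r_m$. The proof also recovers the known estimate
$$
r_m\asymp\omega_m(\mathcal X),\qquad\text{where}\quad \omega_m(L)=\int_L\frac{1-p_x}{1+\sqrt{mp_x}}\,G(dx) \tag{4}
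$$
(compare Berend and Kontorovich, 2013).

For the uniform distribution on $K$ points, $2\le K\le m$, the theorem gives $D_{m,n}\asymp m^{3/2}\sqrt K/n$. This can be much smaller than both elementary bounds. Replacing all ties costs about $m^2/n$, and coupling each draw from $G_n$ with a draw from $G$ costs about $m\sqrt{K/n}$.

**Consistency.** The root of an estimator in $\mathcal S(G)$ has sensitivity at most $l/\sqrt m$ at sample size $m$. The relevant quantity is therefore
$$
\rho_n=\frac{m^{3/2}\,r_m}{n}.
$$

**Theorem 3.2.** *The non-private bootstrap is consistent for every estimator in $\mathcal S(G)$ if and only if $\rho_n\to0$. The private bootstrap is consistent for every estimator in $\mathcal S(G)$ if and only if*
$$
\rho_n\to0\qquad\text{and}\qquad mB/n^2\to0 .
$$

Evaluating (4) gives the following ranges.

| Population $G$ | Order of $r_m$ | $\rho_n\to0$ if and only if |
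|---|---|---|
| not purely discrete | $1$ | $m=o(n^{2/3})$ |
| discrete, $p_j\asymp j^{-a}$, $1<a<2$ | $m^{1/a-1}$ | $m=o(n^{2a/(a+2)})$ |
| discrete, $p_j\asymp j^{-2}$ | $m^{-1/2}\log m$ | $m=o(n/\log n)$ |
| discrete, $\sum_j\sqrt{p_j}<\infty$ | $m^{-1/2}$ | $m=o(n)$ |

In the last row the obstruction is the familiar failure of the bootstrap for non-differentiable functionals (Dümbgen, 1993). For every other population the restriction persists among asymptotically linear estimators.

**Theorem 3.3.** *Let $mB=o(n^2)$.*

1. *If $G$ is discrete and $\sum_x\sqrt{p_x}<\infty$, then (1) and (3) hold for every asymptotically linear estimator in $\mathcal S(G)$, without further conditions on $m\le n$.*
2. *For every other $G$ there is a symmetric, asymptotically linear estimator in $\mathcal S(G)$, depending only on $G$, for which (1) and (3) both fail unless $\rho_n\to0$. If $\rho_n\to\infty$, and in particular if $m=n$, this estimator satisfies*
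$$
P\big(\theta\in C_{m,n}(\alpha)\big)\to0\qquad\text{for every }\alpha\in(0,1/2).
$$

**Remark 3.1.**

(1) The summability condition is that of the Borisov–Durst theorem, which describes when all subsets of a countable set form a Donsker class (Dudley, 1999, Section 7.3). Part 1 requires no differentiability of the estimator.

(2) Dette and Graw (2025) state their theorem for $m=O(n)$ and $B=O(n)$. The case $m\asymp B\asymp n$ has to be excluded, because the variance in (2) then does not vanish. When $m=o(n)$, on the other hand, $B$ may grow faster than $n$.

(3) The class $\mathcal S(G)$ includes statistics that are not of the plug-in form $\theta(G_n)$, and our general counterexamples use this freedom. For atomless $G$, Section 4.2 shows that the threshold is the same for plug-in estimators.

**Other resampling distributions.** One might try to remove the restriction by replacing $G_n$ with a distribution that produces no ties. A *resampling rule* is any sequence of measurable, possibly randomized maps from the data to distributions $\hat G_n$. The entries of $X^\star$ are now drawn independently from $\hat G_n$, and in (1) we also condition on $\hat G_n$.

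Let $\mathcal H_\beta$ be the set of distributions on $[0,1]^d$ with a strictly positive density in the Hölder space $C^\beta([0,1]^d)$, and put
$$
\gamma=\max\Big\{\frac23,\ \frac{4\beta}{4\beta+d}\Big\}.
$$

**Theorem 3.4.** *Let $\beta>0$ and $d\ge1$.*

1. *There is a resampling rule for which (1) holds for all $G\in\mathcal H_\beta$, all estimators in $\mathcal S(G)$ and all $m=o(n^\gamma)$. If $\beta\le d/2$, one can take $\hat G_n=G_n$. If $\beta>d/2$, the rule can be chosen to be $\mu$-GDP.*
2. *Suppose that $m/n^\gamma$ is unbounded. For every resampling rule there are $G\in\mathcal H_\beta$ and a symmetric estimator in $\mathcal S(G)$ with the following properties. With probability tending to one, $\hat\theta_n$ equals a sample proportion. Along a subsequence, however,*
$$
P\big(\theta_m(X^\star)=\theta\big)\to1 .
$$

In part 2 the bootstrap distribution collapses to a point, so no other centering of $T^\star$ restores consistency. For Lipschitz densities in dimension $d\ge2$, for example, the empirical distribution already has the best possible exponent. The theorem does not decide the boundary case $m\asymp n^\gamma$.

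For $\beta>d/2$ the replications $\sqrt m(\theta_m(X^{\star b})-\bar\theta_n)$ are a post-processing of $(\hat G_n,\bar\theta_n)$. They need no further noise, and the output is $\sqrt2\mu$-GDP for all finite $n$, $m$ and $B$.

The exponent $4\beta/(4\beta+d)$ exceeds the value $2\beta/(2\beta+d)$ suggested by the accuracy of density estimation. Sample amplification (Axelrod et al., 2024) exhibits a related gap between generating and estimating. Our upper bound uses Ingster's second moment method (see Ingster and Suslina, 2003). The lower bound expresses an unavoidable trade-off between bias and variance, a theme studied by Derumigny and Schmidt-Hieber (2023).

**Choice of $m$ and $B$.** Suppose the data are continuous and nothing is known about the estimator beyond Definition 2.1. Then one should take $m=o(n^{2/3})$, or else sample without replacement. The rule $m\approx n/B$ of Dette and Graw (2025) meets this requirement exactly when $B/n^{1/3}\to\infty$.

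**Computational time.** The privacy guarantee of Dette and Graw (2025) is a limit as $B\to\infty$ with $m$ and $n$ fixed, in which $\mu_B^\star\to0$. By (2), keeping $\mu_B^\star\to0$ as $n$ grows means $m\gg n/\sqrt B$, which excludes the rule $m\approx n/B$. Combining this requirement with Theorem 3.2 leaves, for continuous data, exactly the range
$$
n/\sqrt B\ \ll\ m\ \ll\ \min\{n^{2/3},\,n^2/B\}.
$$
In this range the algorithm processes $mB\gg n^{4/3}$ observations and adds noise of variance $\gg n^{-2/3}$ to each bootstrap root. Both orders can be approached up to an arbitrarily slowly growing factor.

## 4 Examples

The following examples show that the threshold $n^{2/3}$ occurs for simple estimators. We resample from $G_n$ and assume $mB=o(n^2)$. The claims are proved in Appendix A.4.

### 4.1 Number of runs

Let $X=(U,V)$, where $U$ is uniform on $[0,1]$ and $V$ is an independent fair coin. Sort a sample of size $k$ lexicographically, and let $k\theta_k$ be the number of adjacent pairs with different labels $V$. This is a version of the Wald–Wolfowitz runs statistic. It has sensitivity at most $2/k$, with $\theta=1/2$ and limit law $N(0,1/4)$.

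If $m^{3/2}/n\to c\in[0,\infty)$ and $z=\Phi^{-1}(1-\alpha)$, then
$$
P\big(\theta\in C_{m,n}(\alpha)\big)\to\Phi(z-c/2)-\Phi(-z-c/2). \tag{5}
$$
For the nominal level $90\%$, formula (5) gives:

| $\lim m/n^{2/3}$ | 0 | 0.5 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|
| limiting coverage | 0.900 | 0.895 | 0.858 | 0.590 | 0.170 | 0.009 |

### 4.2 A plug-in estimator

Let $G$ be atomless and let $0<G(A)<1$. Let $\mathcal U$ consist of $G$ and all uniform distributions on finite sets, and define
$$
\theta(H)=H(A)+\inf_{H'\in\mathcal U}d_{TV}(H,H').
$$
The estimator $\theta(G_n)$ has sensitivity at most $2/n$ and equals the sample proportion $G_n(A)$ almost surely. Nevertheless, (1) and (3) hold for it if and only if $m=o(n^{2/3})$.

## Appendix

## A Proofs

We use the Efron–Stein inequality (Boucheron et al., 2013, Chapter 3). For a function $h$ of $k$ independent variables it states that $\operatorname{Var}h\le\frac12\sum_i\mathbb E(h-h^{(i)})^2$, where $h^{(i)}$ has its $i$th argument redrawn. We also use the bounded differences version, $\operatorname{Var}h\le k\Delta(h)^2/4$.

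Throughout, $A$ is a fixed set with $0<G(A)<1$.

### A.1 Proof of Theorem 3.1

Let $p_c$ be the mass of the atomless part of $G$. Splitting the variation measure $|G_k-G|$ over atoms and non-atoms gives
$$
2r_k=2p_c+\sum_{x:\,p_x>0}\mathbb E\,|G_k(\{x\})-p_x|. \tag{6}
$$
By Jensen's inequality, $\mathbb E|kG_k(\{x\})-kp_x|$ is non-decreasing in $k$. Hence so is $kr_k$.

**Upper bound.** Both samples are exchangeable, so we may assume that $h$ is symmetric. Write $X_i^\star=X_{I_i}$ with independent uniform indices $I_i$. Equality of indices defines a partition of $\{1,\dots,m\}$. Given that this partition is $\pi$, its blocks carry independent draws from $G$. Denote the resulting expectation of $h$ by $e(\pi)$. The partition $\pi_0$ into singletons satisfies $e(\pi_0)=\mathbb Eh(X_1,\dots,X_m)$.

Suppose that $\pi$ has $s$ singletons and a block of size $j+1\ge2$. Let $\pi'$ be obtained by splitting one element off that block. We claim that
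$$
|e(\pi)-e(\pi')|\le2j\,r_{s+1}. \tag{7}
$$
Condition on the values of the other non-singleton blocks. Write $h(x;v_0,\dots,v_s)$ for the value of $h$ when the remaining entries are $j$ copies of $x$ together with $v_0,\dots,v_s$. For independent $X,X',V_0,\dots,V_s\sim G$, the conditional difference is
$$
\mathbb E\big[h(X;X,V_1,\dots,V_s)-h(X;V_0,V_1,\dots,V_s)\big].
$$
This expectation vanishes if the argument before the semicolon is replaced by $X'$ in both terms. It therefore equals
$$
\mathbb E\big[f_{X,X'}(X,V_1,\dots,V_s)-f_{X,X'}(V_0,\dots,V_s)\big],\qquad f_{x,x'}=h(x;\cdot)-h(x';\cdot).
$$
The function $f=f_{x,x'}$ is symmetric and satisfies $|f|\le j$. Let $H$ be the empirical distribution of $V=(V_0,\dots,V_s)$. If $p_x>0$, symmetry gives
$$
\mathbb Ef(x,V_1,\dots,V_s)=\frac{\mathbb E[f(V)\,\mathbb I\{V_0=x\}]}{p_x}=\frac{\mathbb E[f(V)H(\{x\})]}{p_x}.
$$
Given $X=x$, the difference is thus at most $j\,\mathbb E|H(\{x\})-p_x|/p_x$ in absolute value. If $p_x=0$, it is at most $2j$. Integrating over $x$ and using (6) proves (7).

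Let $S$ be the number of singletons in the random partition, and split its blocks one element at a time until $\pi_0$ is reached. The number of singletons never decreases, so $r_{s+1}\le mr_m/(1+S)$ at every step. For a block of size $a$, the factors $2j$ add up to $a(a-1)$, its number of ordered pairs. Hence
$$
|\mathbb Eh(X^\star)-e(\pi_0)|\le mr_m\,\frac{m(m-1)}n\;\mathbb E\Big[\frac1{1+S}\,\Big|\,I_1=I_2\Big].
$$
Given $I_1=I_2$, the variable $1+S$ has mean $\nu=1+(m-2)(1-1/n)^{m-2}\ge m/e$. It is a function of $m-1$ independent indices with sensitivity at most $2$, so its variance is at most $m$. By Chebyshev's inequality, the last expectation is at most
$$
\frac2\nu+\frac{4m}{\nu^2}\le\frac{2e+4e^2}m\le\frac{35}m .
$$

**Lower bound.** Counts in a bootstrap sample are overdispersed. The next lemma provides functions of sensitivity one that detect this.

**Lemma A.1.** *Let $m\ge2$, $p\in[0,1]$ and $w=1+\sqrt{mp}$. There is a function $\psi_p:\mathbb N_0\to\mathbb R$ with $\psi_p(0)=0$ and increments in $[0,1]$ such that the following holds. Put*
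$$
\phi_p(t)=\mathbb E\,\psi_p(\mathrm{Bin}(m,t)),\qquad \Gamma_p(t)=\phi_p(t)-\phi_p(p)-\phi_p'(p)(t-p).
$$
*Then $0\le\phi_p'\le m$, and for all $t\in[0,1]$, with $y=m(t-p)$,*
$$
\tfrac1{60}\min\{y^2/w,\,|y|\}\le\Gamma_p(t)\le y^2/w .
$$

*Proof.* Let $W=\{j\in\mathbb N_0:|j-mp|\le5w\}$, so that $w\le|W|\le11w$. Define
$$
\psi_p(N)=\frac1{|W|}\sum_{j\in W}(N-j-1)_+ .
$$
Its increments lie in $[0,1]$, which gives the bound on $\phi_p'$. Its second forward difference is $\mathbb I_W/|W|$, so
$$
\phi_p''(t)=\frac{m(m-1)}{|W|}\,P\big(\mathrm{Bin}(m-2,t)\in W\big)\in[0,m^2/w].
$$
This proves the upper bound.

If $|y|\le w$, the mean of $\mathrm{Bin}(m-2,t)$ is within $w+2\le3w$ of $mp$, and its variance is at most $mp+w\le w^2$. The probability above is then at least $3/4$, so $\phi_p''(t)\ge m^2/(30w)$. Since $\phi_p''\ge0$ everywhere, Taylor's formula gives $\Gamma_p(t)\ge|y|\min\{|y|,w\}/(60w)$ for all $t$. ∎

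For $z\in\mathcal X^m$, let $N_x$ be the multiplicity of $x$ in $z$. For measurable $L\subset\mathcal X$ define
$$
h_{m,L}(z)=\sum_{x\in L,\ p_x>0}\psi_{p_x}(N_x)+\sum_{x\in L,\ p_x=0}(N_x-1)_+ .
$$
Replacing an entry removes one increment in $[0,1]$ and adds another, so $\Delta(h_{m,L})\le1$. We show that
$$
\mathbb Eh_{m,L}(X^\star)-\mathbb Eh_{m,L}(X_1,\dots,X_m)\ge\frac{m^2}{240\,n}\,\omega_m(L). \tag{8}
$$

An atom $x\in L$ of mass $p$ contributes $\mathbb E\,\Gamma_p(G_n(\{x\}))$ to the left side. For $y=m(G_n(\{x\})-p)$, the binomial moments give
$$
v:=\mathbb Ey^2=\frac{m^2p(1-p)}n\le mp,\qquad \mathbb Ey^4\le v\Big(\frac{m^2}{n^2}+3v\Big)\le3vw^2 .
$$
Now
$$
\min\{y^2,w|y|\}\ge\min\{y^2,w^2\}\ge y^2-\frac{y^4}{4w^2}.
$$
By Lemma A.1 the contribution is at least $v/(240w)$, as required.

Non-atoms are almost surely not repeated in a fresh sample. In the bootstrap sample they contribute $G(\{x\in L:p_x=0\})$ times
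$$
n\,\mathbb E\big(\mathrm{Bin}(m,\tfrac1n)-1\big)_+=m-n+n\big(1-\tfrac1n\big)^m\ge\frac1n\binom m2-\frac1{n^2}\binom m3\ge\frac{m^2}{6n}.
$$
This proves (8).

Finally, $L_0=\{x:p_x\le1/2\}$ omits at most one point, so $d_{TV}(G_m,G)\le|G_m-G|(L_0)$. Using $\mathbb E|G_m(\{x\})-p_x|\le\min\{2p_x,\sqrt{p_x/m}\}$ and $\min\{2,1/u\}\le3/(1+u)$, we obtain
$$
r_m\le\int_{L_0}\frac{3}{1+\sqrt{mp_x}}\,G(dx)\le6\,\omega_m(\mathcal X). \tag{9}
$$
Inequalities (8) and (9) give the lower bound. Comparing (8) with the upper bound gives $\omega_m(\mathcal X)\le8400\,r_m$, which completes (4). ∎

### A.2 Proofs of Theorems 3.2 and 3.3

**Lemma A.2.** *Consider an estimator in $\mathcal S(G)$.*

1. *If $mB=o(n^2)$, then (1) and (3) are equivalent.*
2. *If $m=o(n)$ and the unconditional law of $T^\star$ converges weakly, then its conditional law converges weakly in probability to the same limit.*
3. *$\operatorname{Var}T^\star$ is bounded. If (1) holds and $J$ has mean zero, then $\mathbb ET^\star\to0$.*

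*Proof.* Since $J$ is continuous, (1) is equivalent to
$$
\mathbb E[u(T^\star)\mid X_1,\dots,X_n]\overset P\to\int u\,dJ\quad\text{for all bounded 1-Lipschitz }u. \tag{10}
$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function in (3) may be replaced by the conditional distribution function of $\bar T_1^\star$ given the data and $Z$. If $mB=o(n^2)$, then $\sqrt nZ$ and $\sqrt mY_1$ tend to zero in probability by (2). Thus (3) is also equivalent to (10), which proves part 1.

Let $\Delta(h)\le l/\sqrt m$. An observation is drawn $m/n$ times on average, so $\mathbb E[h(X^\star)\mid X_1,\dots,X_n]$ has sensitivity at most $l\sqrt m/n$. Therefore
$$
\operatorname{Var}\,\mathbb E[h(X^\star)\mid X_1,\dots,X_n]\le\frac{l^2m}{4n},\qquad \operatorname{Var}h(X^\star)\le\frac{l^2}2 .
$$
Part 2 follows from the first bound with $h=u(\sqrt m(\theta_m-\theta))$, because $\sqrt m(\hat\theta_n-\theta)=o_P(1)$ when $m=o(n)$.

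The second bound with $h=\sqrt m\,\theta_m$, together with $m\operatorname{Var}\hat\theta_n\le l^2/4$, shows that $\operatorname{Var}T^\star$ is bounded. Under (1), $T^\star$ converges weakly to $J$. A tight sequence with bounded variances is uniformly integrable, so the means converge. ∎

**Sufficiency in Theorem 3.2.** Since $r_m\ge\mathbb E|G_m(A)-G(A)|$, we have $\liminf\sqrt m\,r_m>0$. Hence $\rho_n\to0$ implies $m=o(n)$. For $h=u(\sqrt m(\theta_m-\theta))$, Theorem 3.1 gives
$$
|\mathbb Eh(X^\star)-\mathbb Eu(T_m)|\le35\,l\rho_n\to0 .
$$
So $T^\star$ converges weakly to $J$. Parts 2 and 1 of Lemma A.2 give the two sufficiency statements.

**Part 2 of Theorem 3.3.** By monotone convergence,
$$
\sqrt k\,\omega_k(\mathcal X)\to\int(1-p_x)\,p_x^{-1/2}\,G(dx)=\infty .
$$
By (4), this shows that $\rho_n\to\infty$ when $m=n$.

Obtain $L_k$ from $\mathcal X$ by removing the $\lfloor\sqrt k\,\omega_k(\mathcal X)/2\rfloor$ heaviest atoms, or all atoms if there are fewer. One atom contributes at most $k^{-1/2}$ to $\omega_k$, so $\omega_k(L_k)\ge\omega_k(\mathcal X)/2$. The total mass $a_k$ of the atoms in $L_k$ tends to zero. With $h_k=h_{k,L_k}$ for $k\ge2$ and $h_1=0$, define
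$$
\theta_k(z)=\frac1k\sum_{i=1}^k\mathbb I\{z_i\in A\}+\frac{h_k(z)-\mathbb Eh_k(X_1,\dots,X_k)}k,\qquad\theta=G(A).
$$
Then $\Delta(\theta_k)\le2/k$. On a fresh sample, redrawing one entry changes $h_k$ with probability at most $2a_k$. The Efron–Stein inequality gives $\operatorname{Var}h_k\le ka_k=o(k)$. The estimator is therefore asymptotically linear, with $\xi=\mathbb I_A-G(A)$.

On the other hand, (8) and (9) give $\mathbb ET^\star\ge\rho_n/2880$. By Lemma A.2, each of (1) and (3) forces $\rho_n\to0$.

If $\rho_n\to\infty$, the bounded variance implies $\bar T_1^\star\to\infty$ in probability. The fraction of replications below any fixed number then tends to zero in probability, so $q_\alpha^\star\to\infty$ in probability. Coverage requires $\sqrt n(\bar\theta_n-\theta)\ge q_\alpha^\star$, and the left side is tight. Hence the coverage tends to zero.

**Necessity in Theorem 3.2.** For the sample proportion $G_n(A)$, Lindeberg's theorem shows that $T^\star$ converges weakly to the normal law $J$. If (3) holds, so does $\bar T_1^\star$. Since
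$$
|\mathbb Ee^{\mathrm i\bar T_1^\star}|\le|\mathbb Ee^{\mathrm iT^\star}|\,\exp\big(-\tfrac12\operatorname{Var}(\sqrt mY_1)\big),
$$
it follows from (2) that $mB=o(n^2)$. By Lemma A.2, it remains to show that (1) fails for some estimator when $\rho_n\not\to0$.

The preceding construction does this unless $G$ is discrete with $\sum_x\sqrt{p_x}<\infty$. In that case $\sqrt m\,r_m$ is bounded by (9), so $m/n\to c\in(0,1]$ along a subsequence. Take $\hat\theta_n=|G_n(A)-G(A)|$ and $\theta=0$, for which $J$ is half-normal. Along the subsequence, $T^\star$ converges weakly to
$$
|W'+\sqrt c\,W|-\sqrt c\,|W|,
$$
where $W$ and $W'$ are independent centered normal variables with the same positive variance. This limit is negative with positive probability, so (1) fails.

**Part 1 of Theorem 3.3.** Let
$$
R_k(z)=\sqrt k(\theta_k(z)-\theta)-k^{-1/2}\sum_i\xi(z_i),\qquad f_m=\min\{1,|R_m|\}.
$$
Then $\int f_m\,dG^{\otimes m}\to0$ and $\Delta(f_m)\le C/\sqrt m$. We have
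$$
T^\star=\sqrt m\int\xi\,d(G_m^\star-G_n)+R_m(X^\star)-\sqrt{m/n}\,R_n(X_1,\dots,X_n).
$$
The first term converges conditionally to $J$ by Lindeberg's theorem, and the last is $o_P(1)$. It suffices to show that $\mathbb Ef_m(X^\star)\to0$.

Fix a finite set $F$ of atoms. Let $\tilde G$ agree with $G_n$ on $F$ and with $G_n(F^c)\,G(\cdot\mid F^c)$ on $F^c$. If $G(F^c)=0$, take $\tilde G=G_n$. Then
$$
\mathbb E\,d_{TV}(\tilde G,G_n)\le\sum_{x\notin F}\mathbb E|G_n(\{x\})-p_x|\le\frac1{\sqrt n}\sum_{x\notin F}\sqrt{p_x},\qquad\mathbb E\,\chi^2(\tilde G\,\|\,G)\le\frac{|F|}n .
$$
By the Cauchy–Schwarz inequality,
$$
\int f_m\,d\tilde G^{\otimes m}\le\Big(\int f_m\,dG^{\otimes m}\Big)^{1/2}e^{m\chi^2(\tilde G\|G)/2}\overset P\to0 .
$$
The left side is at most one, so it also converges in mean. Coupling the draws from $G_n$ and $\tilde G$ entry by entry yields
$$
\limsup_n\mathbb Ef_m(X^\star)\le C\sum_{x\notin F}\sqrt{p_x}.
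$$
Letting $F$ increase proves (1), and Lemma A.2 gives (3). ∎

### A.3 Proof of Theorem 3.4

**Part 1.** For $\beta\le d/2$ this follows from Theorem 3.2. Let $\beta>d/2$, and let $g$ be the density of $G$. Constants $C$ may depend on $g,\beta,d,\mu$.

Divide $[0,1]^d$ into $K=\lceil n^{2/(4\beta+d)}\rceil^d=O(n^{2/3})$ equal cubes. Let $\mathcal P$ be the space of functions that are polynomials of degree less than $\beta$ on each cube. Let $\Pi$ be the $L^2$-projection onto $\mathcal P$, with kernel $\kappa$, and put $\bar g=\Pi g$.

The space $\mathcal P$ has an orthonormal basis of $O(K)$ functions, each supported on one cube and bounded by $C\sqrt K$. Using this basis and Taylor's theorem,
$$
|\kappa|\le C_0K,\qquad\|\kappa(\cdot,x)\|_2^2=\kappa(x,x),\qquad\int\kappa(y,x)\,dy=1,\qquad\|\bar g-g\|_\infty\le CK^{-\beta/d},
$$
where $C_0$ depends only on $\beta$ and $d$. Define
$$
\hat g=\frac1n\sum_{i=1}^n\kappa(\cdot,X_i)+\eta .
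$$
Here $\eta$ is an isotropic Gaussian element of $\{f\in\mathcal P:\int f=0\}$ with variance $\sigma^2=4C_0K/(n\mu)^2$ per coordinate. Changing one observation moves the first term by an element of this subspace of norm at most $2\sqrt{C_0K}/n$. Hence $\hat g$ is $\mu$-GDP. Let $\hat G_n$ have density $\hat g$ if $\hat g\ge0$, and let it be uniform otherwise.

We show that, for $m=o(n^\gamma)$,
$$
d_{TV}\big(\mathbb E\,\hat G_n^{\otimes m},\,G^{\otimes m}\big)\to0. \tag{11}
$$
Note that $m\sqrt K/n$ and $mK^{-2\beta/d}$ are both of order $m/n^\gamma$ and tend to zero.

Put $c=\min g/4$ and
$$
\zeta_i=\frac{\kappa(\cdot,X_i)-\bar g}n\quad(i\le n),\qquad\zeta_{n+1}=\eta\,\mathbb I\{\|\eta\|_\infty\le c\}.
$$
These random functions are independent, have mean zero and integrate to zero. For large $n$ we have $\bar g\ge3c$ and $\|\zeta_i\|_\infty\le c$.

Start from $f_0=\bar g$. Put $f_i=f_{i-1}+\zeta_i$ if $\inf f_{i-1}\ge2c$, and $f_i=f_{i-1}$ otherwise. Every $f_i$ is a density bounded below by $c$. Bernstein's maximal inequality, applied to each basis coefficient, gives
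$$
P\Big(\max_{i\le n}\|\zeta_1+\dots+\zeta_i\|_\infty>c\Big)\le CKe^{-n/(CK)}\to0 .
$$
Moreover, $\|\eta\|_\infty=O_P(\sigma\sqrt{K\log K})=o_P(1)$. Hence $f_{n+1}=\hat g$ with probability tending to one.

Condition on $f=f_{i-1}$ with $\inf f\ge2c$, and let $\zeta_i'$ be an independent copy of $\zeta_i$. Bounding total variation by the $\chi^2$-divergence gives
$$
4\,d_{TV}\big(\mathbb E(f+\zeta_i)^{\otimes m},f^{\otimes m}\big)^2\le\mathbb E(1+V)^m-1,\qquad V=\int\frac{\zeta_i\zeta_i'}f . \tag{12}
$$

Let $i\le n$. Given $\zeta_i'$, the variable $V$ is the centered version of $\Pi(\zeta_i'/f)(X_i)/n$. Thus $\mathbb EV=0$ and
$$
\mathbb EV^2\le\frac{\max g}{n^2}\,\mathbb E\|\zeta_i'/f\|_2^2\le\frac{CK}{n^4}.
$$
Also $m|V|\le CmK/n^2\le1$ for large $n$, so $(1+V)^m\le1+mV+m^2V^2$. The right side of (12) is therefore at most $Cm^2K/n^4$.

For $i=n+1$ the variable $V$ is symmetric, and truncating $\eta$ only decreases its even moments. Since $\sigma^2\le1/n$ for large $n$,
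$$
\mathbb E(1+V)^m\le\mathbb E\exp\Big(m\int\frac{\eta\eta'}f\Big)\le\Big(1-\frac{m^2\sigma^4}{c^2}\Big)^{-\dim(\mathcal P)/2}\le1+\frac{Cm^2K}{n^2}.
$$

Summing over the $n+1$ steps yields $d_{TV}(\mathbb Ef_{n+1}^{\otimes m},\bar g^{\otimes m})\le Cm\sqrt K/n$. Subadditivity of the squared Hellinger distance gives $d_{TV}(\bar g^{\otimes m},g^{\otimes m})\le C\sqrt m\,K^{-\beta/d}$. This proves (11).

For bounded Lipschitz $u$, let $U_n=\int u(\sqrt m(\theta_m-\theta))\,d\hat G_n^{\otimes m}$. By (11), $\mathbb EU_n\to\int u\,dJ$. By (11) with $2m$ in place of $m$, $\mathbb EU_n^2\to(\int u\,dJ)^2$. Since $m=o(n)$, this implies (10) and hence (1).

**Part 2.** If $\beta<d/2$, replacing $\beta$ by $d/2$ shrinks $\mathcal H_\beta$ and leaves $\gamma$ unchanged. We may therefore assume $\beta\ge d/2$, so that $\gamma=4\beta/(4\beta+d)$. Constants $C$ now depend only on $\beta$, $d$ and the function $\varphi$ below.

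*Step 1: a random population.* For $i\ge2$, choose sample sizes $n_i$ with strictly increasing values $m_i=m(n_i)$, and put
$$
t_i=2^i,\qquad\varepsilon_i=\frac{t_i}{\sqrt{m_i}},\qquad K_i=\Big\lfloor\big(\sqrt{m_i}/4^i\big)^{1/\beta}\Big\rfloor^d .
$$
Since $m^{1+d/(4\beta)}/n=(m/n^\gamma)^{1/\gamma}$ is unbounded, the $n_i$ can be chosen so that
$$
\frac{m_i\sqrt{K_i}}{n_i}\ge t_i^2. \tag{13}
$$
We then have $1\le K_i\le m_i$ and $\varepsilon_iK_i^{\beta/d}\le2^{-i}$.

Fix a smooth function $\varphi$ with compact support in $(0,1)^d$ such that $|\varphi|\le1$, $\int\varphi=0$ and $a:=\int\varphi_+>0$. Divide $[0,1]^d$ into $K_i$ equal cubes. Let $\varphi_{ij}$ be the copy of $\varphi$, of the same height, on the $j$th cube. For independent uniform signs $s_{ij}$, let $G$ have density
$$
g=1+\sum_{i\ge2}\varepsilon_i\sum_{j=1}^{K_i}s_{ij}\varphi_{ij}.
$$
The $i$th term has supremum norm at most $2^{-i}$ and $C^\beta$-norm at most $C\varepsilon_iK_i^{\beta/d}\le C2^{-i}$. Thus $1/2\le g\le3/2$ and $G\in\mathcal H_\beta$ for all signs.

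*Step 2: a separating function.* Fix $i$ and drop it from the notation. Let $G^0$ be $G$ with the $i$th term of its density removed, and put $Q_j=\{\varphi_j>0\}$ and $p_j=G^0(Q_j)$. Then
$$
G(Q_j)=p_j+\frac{a\varepsilon s_j}K,\qquad w_j:=1+\sqrt{mp_j}\asymp\sqrt{m/K}.
$$
Let $N_j$ count the entries of $z\in\mathcal X^m$ that lie in $Q_j$. With the notation of Lemma A.1, define
$$
h(z)=\sum_{j=1}^K\Big[60\Big(\psi_{p_j}(N_j)-\frac{\phi_{p_j}'(p_j)}m\,N_j\Big)-s_jN_j\Big].
$$
Each summand has increments in $[-61,61]$, so $\Delta(h)\le122$. For any distribution $H$, with $y_j=m(H(Q_j)-p_j)$,
$$
\Lambda(H):=\int h\,dH^{\otimes m}-\int h\,d(G^0)^{\otimes m}=\sum_j\big[60\,\Gamma_{p_j}(H(Q_j))-s_jy_j\big].
$$
The first part penalizes dispersion and the second rewards agreement with the signs. By Lemma A.1, (13) and $m\le n$,
$$
\Lambda(G)\le\sqrt m\,\big(Ct^2/\sqrt K-at\big)\le\sqrt m\,(C-at). \tag{14}
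$$

*Step 3: no rule reproduces (14).* Let $\mathcal F$ be generated by the data, the randomization of the rule, and the signs at all other scales. For $H=\hat G_n$ the numbers $y_j$ are $\mathcal F$-measurable.

By Lemma A.1, summands with $|y_j|>w_j$ are non-negative. Set those $y_j$ to zero and call the resulting vector $y$. Write $y=\|y\|v$ with an $\mathcal F$-measurable unit vector $v$. With $w=\max_jw_j$,
$$
\Lambda(\hat G_n)\ge\frac{\|y\|^2}w-\|y\|\langle s,v\rangle\ge-\frac w4\langle s,v\rangle^2 .
$$

The likelihood factorizes over the cubes, so the $s_j$ are conditionally independent given $\mathcal F$. Hence
$$
\mathbb E\langle s,v\rangle^2\le1+\sum_j\mathbb E\big(\mathbb E[s_j\mid\mathcal F]\big)^2 .
$$
By the same independence, $\mathbb E[s_j\mid\mathcal F]$ is unchanged if we also condition on all other signs. Given those signs, let $g_\pm$ be the density for $s_j=\pm1$, and let $f_\pm=g_\pm^{\otimes n}$. The conditional second moment of $\mathbb E[s_j\mid\mathcal F]$ is
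$$
\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le n\int\big(\sqrt{g_+}-\sqrt{g_-}\big)^2\le\frac{2n\varepsilon^2}K .
$$
Using (13), we conclude that
$$
\mathbb E\big(-\Lambda(\hat G_n)\big)_+\le C\sqrt{m/K}\,\big(1+2nt^2/m\big)\le C\sqrt m. \tag{15}
$$

*Step 4: the estimator.* Restore the index $i$ and put
$$
\tilde h_i=\Big(h_i-\int h_i\,dG^{\otimes m_i}\Big)\Big/\sqrt{m_i}.
$$
Under any product measure, $\tilde h_i$ has variance at most $122^2/4$. Together with (14) and (15), this gives $\mathbb E(at_i-\tilde h_i(X^\star))_+\le C$. By Markov's inequality,
$$
P\big(\tilde h_i(X^\star)<at_i/2\big)\le C2^{-i},
$$
where the probability includes the random signs. These bounds are summable. By Fubini's theorem we can fix the signs, and hence $G$, so that the corresponding conditional probabilities tend to zero.

Let $\theta=G(A)$. At sample sizes other than the $m_i$, let the estimator be the proportion of entries in $A$. At sample size $m_i$, let it be the projection of that proportion onto $[\theta-\tau_i(z),\theta+\tau_i(z)]$, where
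$$
\tau_i(z)=\frac{\big(at_i/2-\tilde h_i(z)\big)_+}{122\sqrt{m_i}} .
$$
The proportion and both endpoints have sensitivity at most $1/m_i$. The projection is their median, so the same bound holds for it.

On a fresh sample, $\tilde h_i=O_P(1)$ and $t_i\to\infty$. The projection is then inactive with probability tending to one, so the estimator belongs to $\mathcal S(G)$. On the bootstrap sample, $\tau_i(X^\star)=0$ with probability tending to one, and in that case $\theta_{m_i}(X^\star)=\theta$. ∎

### A.4 Details for Section 4

**Number of runs.** Deleting an entry lowers the number of label changes by $0$, $1$ or $2$, and inserting one raises it by $0$, $1$ or $2$. This gives the sensitivity. On a fresh sample, $k\theta_k\sim\mathrm{Bin}(k-1,1/2)$.

Let $R$ be the number of distinct bootstrap indices. Copies of an observation are adjacent after sorting, so $m\theta_m(X^\star)\sim\mathrm{Bin}(R-1,1/2)$ given the indices. If $m^{3/2}/n\to c$, then $\mathbb E(m-R)\sim m^2/(2n)$. The Efron–Stein inequality gives $\operatorname{Var}R\le m^2/n=o(m)$.

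Thus $(m-R)/\sqrt m\to c/2$ in probability, and $T^\star$ converges weakly to $N(-c/4,1/4)$. By Lemma A.2 this also holds conditionally on the data. The privacy noise vanishes and $B\to\infty$, so $q_\alpha^\star$ and $q^\star_{1-\alpha}$ converge in probability to $-c/4-z/2$ and $-c/4+z/2$. This gives (5).

**Plug-in estimator.** Sufficiency follows from Theorem 3.2. For necessity, let $S_1$ and $S_2$ be the numbers of observations drawn exactly once and exactly twice.

Consider a uniform distribution whose atoms have mass $u$. If $u\ge3/(2m)$, it differs from $G_m^\star$ by at least $1/(2m)$ at each of the $S_1$ points drawn once. Otherwise it does so at each of the $S_2$ points drawn twice. Since also $d_{TV}(G_m^\star,G)=1$,
$$
\inf_{H'\in\mathcal U}d_{TV}(G_m^\star,H')\ge\frac{\min\{S_1,S_2\}}{4m}\ge\frac{S_1S_2}{4m^2}.
$$
For $3\le m\le n$,
$$
\mathbb E[S_1S_2]=n(n-1)\,m\binom{m-1}2\,n^{-3}\Big(1-\frac2n\Big)^{m-3}\ge c_0\,\frac{m^3}n
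$$
with an absolute constant $c_0>0$. Hence $\mathbb ET^\star\ge c_0m^{3/2}/(4n)$. By Lemma A.2, consistency requires $m=o(n^{2/3})$. ∎
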